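# CYCLIC ORDERS INDEPENDENT OF THE SYSTEM NEARLY ATTAIN THE RATE BOUNDS OF RANDOMIZED DOUGLAS-RACHFORD AND KACZMARZ METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized Douglas-Rachford (DR) and Kaczmarz methods for a consistent linear system draw one of \(M\) operators from a fixed distribution. In \(k\) steps they multiply the mean square error by at most \(e^{-k/\kappa^2}\), where \(\kappa\) is a condition number. The usual cyclic order on \(m\) equations can be slower by a factor of order \(m^2\). We prove, nonconstructively, that for every distribution and every \(\varepsilon>0\) one cyclic order of polynomial length attains \(1-\varepsilon\) times this exponent, after each pass, on all systems with \(m\) equations. We also give an explicit order, of length \(N=M^{O(\log\log M)}\) for fixed \(\varepsilon\), for affine subspaces of any Hilbert space. It satisfies the same bound with \(\kappa\) replaced by \((1+\varepsilon)\kappa+N\); in the DR case each of its steps uses two operators. Finally, a Kaczmarz order with the first property must have length \(\Omega(m^2)\).

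**2020 Mathematics Subject Classification.** 65F10, 90C25, 47H09, 68W20.
**Key words and phrases.** Linear system, Douglas-Rachford method, Kaczmarz method, cyclic order, derandomization.

## 1. Introduction.

We study iterative solvers for a consistent system
\[
Ax=b,\qquad A\in\mathbb C^{m\times n},\quad b\in\mathbb C^m, \tag{1}
\]
with nonzero rows. Each equation defines a hyperplane, so (1) is a special case of the problem
\[
\text{find } x\in C_1\cap\dots\cap C_m, \tag{2}
\]
where the \(C_i\) are closed affine subspaces of a Hilbert space with a common point. Problem (2) also covers block methods. With the energy inner product, it covers Gauss-Seidel and multiplicative Schwarz methods [5].

The Kaczmarz method [12] projects onto one set at a time. The Douglas-Rachford (DR) method [4] averages the identity with a product of two reflections. Both need a rule for choosing the next operator. If the operators are drawn independently from a fixed distribution, then
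\[
\mathbb E\|x_k-x_*\|^2\le e^{-k/\kappa^2}\|x_0-x_*\|^2, \tag{3}
\]
with \(\kappa\) defined in Section 2. For projections this is the theorem of Strohmer and Vershynin [18]. Hu and Cai [10] randomized the DR method and found in experiments that it outperforms the cyclic DR method of Borwein and Tam [2]. Rates of the form (3) for DR were later proved in [7, 6].

Known fixed orders are much slower in the worst case. Sun and Ye [19] proved that cyclic projections can lose a factor of order \(m^2\) against (3). The method of [2] is no safer, because it reduces to cyclic projections when started in \(C_1\). Sun and Ye asked whether the gap between deterministic and randomized methods is fundamental. Two symmetrized orders were shown in [21] not to close it, and Steinerberger [17] asked a related question about deterministic orders of reflections. Greedy rules [15] and the improved orderings of Oswald and Zhou [16] depend on the system being solved.

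In this article we show that a fixed order, chosen without seeing the system, can recover the exponent in (3). Fix a distribution on \(M\) rows or pairs of rows, and fix \(\varepsilon>0\).

* **An explicit order for all dimensions (Theorem 3.3).** We construct a list of length \(N=M^{O(\log\log M)}\) from polynomials over a finite field. On every problem (2), in every Hilbert space, cycling through it gives (3) after each pass, with no expectation and with \(\kappa\) replaced by \((1+\varepsilon)\kappa+N\). A step costs one projection, or two DR operators. For fixed \(\delta>0\), a list of polynomial length \(N\) gives \(O(M^\delta)\kappa+N\).
* **A polynomial order for all condition numbers (Theorem 3.5).** For problem (1) there exists a list of length polynomial in \(m\) and \(1/\varepsilon\) that attains \(1-\varepsilon\) times the exponent in (3) after each pass. There is no additive term and no doubling of DR steps, but the list is not explicit.
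* **Lower bounds (Theorem 4.1).** A Kaczmarz list as in Theorem 3.5 needs length \(\Omega(m^2)\). For subspaces of unrestricted dimension, some additive term is unavoidable.

The lists are very long, so these results concern worst-case rates rather than practical solvers.

The main difficulty is in the first result. Our list is a concatenation of blocks, and each block starts from the point left by its predecessors. That point may be correlated with the indices that the block is about to use. This breaks the usual conditioning argument. It also prevents a direct use of dimension-free pseudorandom generators such as [9], which assume a fixed starting state. We prove, roughly, that a correlation of size \(\alpha\) with \(f\) future indices requires a correlation of size \(\alpha^2\) with \(f+1\) future indices. All these correlations are polynomially bounded, so \(O(\log\log M)\)-wise independence makes the first one small.

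The polynomial sample space is due to Joffe [11], and the expansion by degree is that of Hoeffding [8]. Theorem 3.5 uses Adleman's idea of one sample for all inputs [1], which was extended to real inputs through VC dimension in [3]. The example in Section 4 adapts the chain construction of Woodworth and Srebro [20].

## 2. Preliminary.

### 2.1. Notations and problems.

We write \([q]=\{1,\dots,q\}\), and \(C\) denotes an absolute constant. The Hilbert space \(\mathcal H\) is real or complex. For the analysis we move a solution of (2) to the origin. The projections \(P_i\) onto \(C_i\) and the reflections \(R_i=2P_i-I\) are then linear. The DR operator of an ordered pair is
\[
T_{(a,b)}=\tfrac12(I+R_bR_a).
\]

Let \(T_1,\dots,T_M\) be linear firmly nonexpansive operators, such as projections or DR operators. This means that
\[
\|x-T_jx\|^2\le\langle D_jx,x\rangle,\qquad D_j:=I-T_j^*T_j. \tag{4}
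\]
In particular \(0\preceq D_j\preceq I\). A *criterion* is a probability vector \(p=(p_1,\dots,p_M)\) with positive entries. Put
\[
D=\sum_jp_jD_j,\qquad X_*=\bigcap_j\operatorname{Fix}T_j=\ker D .
\]
A linear contraction and its adjoint have the same fixed points, so \(T_j\) and \(T_j^*\) leave \(X_*^\perp\) invariant. We assume \(X_*\ne\mathcal H\), and we denote by \(x_*\) the projection of the starting point \(x_0\) onto \(X_*\). Define
\[
\mu=\inf\{\langle Dx,x\rangle: x\in X_*^\perp,\ \|x\|=1\},\qquad \kappa=\mu^{-1/2}.
\]
In finite dimension \(\mu>0\).

Since \(\sum_jp_j\|T_jx\|^2=\|x\|^2-\langle Dx,x\rangle\), the number \(1-\mu\) is the best one-step mean square factor of the randomized method, and (3) follows. For the Kaczmarz method with \(p_i\) proportional to the squared row norms, \(\kappa=\|A\|_F\|A^\dagger\|\).

**Lemma 2.1.** *For \(T=T_{(a,b)}\) we have \(T^*=T_{(b,a)}\) and*
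\[
T^*T=\tfrac12(T+T^*)=I-(P_a-P_b)^2 .
\]

**Proof.** The reflections are self-adjoint involutions. This gives the first claim, and it shows that all three expressions equal \((2I+R_aR_b+R_bR_a)/4\). \(\square\)

**Remark 1.** For projections, \(X_*\) is the solution set. The same holds for DR on hyperplanes if every index lies in a selected pair of distinct hyperplanes [10, Lemma 2.1]. For general subspaces, Lemma 2.1 gives \(P_ax_*=P_bx_*\) for each selected pair. Thus \(P_1x_*\) solves (2) if the pairs form a connected graph on \([m]\).

**Remark 2.** Our benchmark throughout is (3). For projections, and for DR with equal probabilities for \((a,b)\) and \((b,a)\), we have \(\sum_jp_jT_j=I-D\). Jensen's inequality then shows that the worst-case relative mean square error is at least \((1-\mu)^{2k}\). So in these cases (3) gives the true exponent within a factor \(2+O(\mu)\) as \(\mu\to0\).

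### 2.2. Useful lemmas.

The first lemma reduces every criterion to a uniform one.

**Lemma 2.2.** *If \(q>M\), there is a surjection \(\pi:[q]\to[M]\), depending only on \(p\) and \(q\), such that \(\frac1q\sum_{i=1}^qD_{\pi(i)}\succeq(1-M/q)D\).*

**Proof.** Give the index \(j\) at least \(\lceil(q-M)p_j\rceil\) preimages. These numbers sum to at most \(q\). \(\square\)

Let \(i_1,\dots,i_\ell\) be uniform random variables in \([q]\). A *pattern of degree \(f\)* is a set
\[
\sigma=\{(t_1,j_1),\dots,(t_f,j_f)\},\qquad 1\le t_1<\dots<t_f\le\ell,\quad j_1,\dots,j_f\in[q].
\]
We write \(t_1(\sigma)\) for its first position, with \(t_1(\emptyset)=\ell+1\). Define
\[
\phi_\sigma=\prod_{(t,j)\in\sigma}\Big(\sqrt q\,\mathbf 1_{\{i_t=j\}}-\frac1{\sqrt q}\Big).
\]

**Lemma 2.3.** *Suppose that any \(2d+1\) of the variables \(i_t\) are independent. Then for every square integrable random vector \(v\) in a Hilbert space and every \(t\in[\ell]\),*
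\[
\sum_{|\sigma|\le d}\|\mathbb E[\phi_\sigma v]\|^2\le\mathbb E\|v\|^2,\qquad
\sum_{\substack{|\sigma|\le d\\ t_1(\sigma)>t}}\ \sum_{j=1}^q\big\|\mathbb E[\sqrt q\,\mathbf 1_{\{i_t=j\}}\phi_\sigma v]\big\|^2\le\mathbb E\|v\|^2 .
\]

**Proof.** By taking coordinates, we may assume that \(v\) is scalar. Each inequality then says that a Gram matrix has norm at most one. An entry of either matrix involves at most \(2d+1\) of the variables, so we may assume full independence.

The functions \(\sqrt q\,\mathbf 1_{\{i=j\}}\) form an orthonormal basis of \(L^2([q])\), and subtracting \(1/\sqrt q\) projects them onto the functions of mean zero. The projected functions together with the constant \(1\) therefore form a Parseval frame. Both families in the lemma are subfamilies of tensor products of such frames and bases. \(\square\)

We also need two known results.

**Lemma 2.4.** (i) [14, Theorem 6.2.1] *If \(r\ge v\ge2\), then \(r\) real polynomials of degree at most \(g\) in \(v\) variables realize at most \((50gr/v)^v\) sign patterns in \(\{-,0,+\}^r\).*

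(ii) [13] *Let \(\mathcal F\) be a family of subsets of a finite set \(\Omega\), of VC dimension at most \(V\), where \(V\ge1\). Let \(0<\delta<1\). There is a sequence of at most \(CV/\delta^2\) points of \(\Omega\) such that, for every \(F\in\mathcal F\), the fraction of its terms in \(F\) is within \(\delta\) of \(|F|/|\Omega|\).*

## 3. Universal cyclic methods for linear systems.

Let \(q\ge\max\{4,2M\}\) be a power of two, and let \(d\) be an integer with \(1\le d\le q/2\). Put
\[
\ell=q^5,\qquad J=q^4 .
\]
Let \(\mathbb F=\{z_1,\dots,z_\ell\}\) be the field with \(\ell\) elements. Fix a map \(\chi:\mathbb F\to[q]\) whose fibers have equal size, for instance by keeping \(\log_2q\) binary coordinates. Take \(\pi\) from Lemma 2.2.

**Algorithm 1** Universal cyclic method

**Input:** operators \(T_1,\dots,T_M\), criterion \(p\), parameters \(q,d\), point \(x_0\).

1. Set \(k=0\).
2. For each polynomial \(Q\in\mathbb F[z]\) of degree at most \(2d\), in any fixed order, carry out steps 3 and 4.
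3. Form the block \(\chi(Q(z_1)),\dots,\chi(Q(z_\ell)),1,2,\dots,q\).
4. For each entry \(i\) of the block in turn, set \(x_{k+1}=T_{\pi(i)}^*T_{\pi(i)}x_k\) and increase \(k\) by one.
5. Return to step 2 for another pass, or output \(x_k\).

For a projection, an update is the projection itself. For a pair \((a,b)\), it is \(T_{(a,b)}\) followed by \(T_{(b,a)}\). The number of updates in one pass is
\[
N=\ell^{2d+1}(\ell+q)\le2q^{10d+10}. \tag{5}
\]

We first analyze a single random block. Let \(B_1,\dots,B_q\) be self-adjoint with \(0\preceq B_j\preceq I\). On a finite probability space, let \(i_1,\dots,i_\ell\) be uniform in \([q]\) and \((2d+1)\)-wise independent. Put \(i_{\ell+j}=j\) for \(j\in[q]\). Let \(y_0\) be any random vector; *it may depend on all the indices*. Define
\[
y_t=(I-B_{i_t})y_{t-1},\qquad w_t=B_{i_t}^{1/2}y_{t-1},\qquad \mathcal E=\mathbb E\sum_{t=1}^{\ell+q}\|w_t\|^2 .
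\]
Define \(L:\mathcal H\to\mathcal H^q\) by \(Lv=q^{-1/2}(B_j^{1/2}v)_{j\in[q]}\), so that \(\|L\|\le1\).

For a pattern \(\sigma\), put \(u_t^\sigma=\mathbb E[\phi_\sigma y_t]\). For \(1\le t<t_1(\sigma)\), define two vectors of \(\mathcal H^q\) by
\[
w_t^\sigma=\Big(\mathbb E[\sqrt q\,\mathbf 1_{\{i_t=j\}}\phi_\sigma w_t]\Big)_{j},\qquad
g_t^\sigma=\Big(B_j^{1/2}u_{t-1}^{\sigma\cup\{(t,j)\}}\Big)_{j}.
\]
We have \(\sqrt q\,\mathbf 1_{\{i_t=j\}}\phi_\sigma=q^{-1/2}\phi_\sigma+\phi_{\sigma\cup\{(t,j)\}}\) and \(L^*w_t^\sigma=\mathbb E[\phi_\sigma B_{i_t}y_{t-1}]\). Hence
\[
w_t^\sigma=Lu_{t-1}^\sigma+g_t^\sigma,\qquad u_t^\sigma=u_{t-1}^\sigma-L^*w_t^\sigma. \tag{6}
\]
With fully independent indices and a fixed \(y_0\), every \(g_t^\sigma\) would vanish. These vectors measure how far the iterate anticipates the indices.

For \(0\le f\le d\), let
\[
I_f=\{(\sigma,t):|\sigma|=f,\ (d-f)J<t<t_1(\sigma)\},
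\]
and define nonnegative numbers \(\eta_f,\alpha_f,\Phi_f\) by
\[
\eta_f^2=\sum_{I_f}\|w_t^\sigma\|^2,\qquad \alpha_f^2=\sum_{I_f}\|g_t^\sigma\|^2,\qquad \Phi_f^2=\sum_{I_f}\|Lu_{t-1}^\sigma\|^2 .
\]

**Lemma 3.1.** *Assume \(\mathcal E\le1\). Then*
\[
\sum_{f=0}^d\eta_f^2\le1,\qquad \Phi_f\le1+\alpha_f\le q^6\quad(0\le f\le d). \tag{7}
\]
*Moreover, with \(Z_f=\alpha_f+\Phi_f/\sqrt{\ln q}\),*
\[
\alpha_{f-1}\le\min\Big\{Z_f,\sqrt{2\eta_fZ_f}\Big\}+\frac{\Phi_f}q\qquad(1\le f\le d). \tag{8}
\]

**Proof.** Apply the second inequality of Lemma 2.3 to \(w_t\) and sum over \(t\). This gives \(\sum_f\eta_f^2\le1\). By (6) and Minkowski's inequality, \(|\Phi_f-\alpha_f|\le\eta_f\le1\).

We have \(\|y_r-y_{r-1}\|\le\|w_r\|\), and the index \(j\) is used at time \(\ell+j\). So for \(t\le\ell\),
\[
\|B_j^{1/2}y_{t-1}\|\le\|w_{\ell+j}\|+\|y_{\ell+j-1}-y_{t-1}\|\le\sum_{r=1}^{\ell+q}\|w_r\| .
\]
Thus \(\mathbb E\|Ly_{t-1}\|^2\le\ell+q\). The first inequality of Lemma 2.3 gives \(\Phi_f^2\le\ell(\ell+q)\). Therefore \(1+\alpha_f\le2+\ell+q\le q^6\), which proves (7).

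For (8), we adjoin \((t,j)\) to each pattern in the sum defining \(\alpha_{f-1}\). This gives
\[
\alpha_{f-1}^2=\sum_\sigma\big\|B_{j_1}^{1/2}u_{t_1-1}^\sigma\big\|^2, \tag{9}
\]
where \(\sigma\) runs over the patterns of degree \(f\) whose first element \((t_1,j_1)\) has \(t_1>(d-f+1)J\).

Fix such a pattern, and let \(\Phi_\sigma^2\) be its contribution to \(\Phi_f^2\). We have \((\sigma,t_1-s)\in I_f\) for \(1\le s\le J\). Since \(\sum_{s=q^3}^{q^4}1/s\ge\ln q\), there is an integer \(s\in[q^3,q^4]\) for which \(v^\sigma:=u_{t_1-s-1}^\sigma\) satisfies
\[
s\|Lv^\sigma\|^2\le\Phi_\sigma^2/\ln q. \tag{10}
\]
In particular,
\[
\|B_{j_1}^{1/2}v^\sigma\|\le\sqrt q\,\|Lv^\sigma\|\le\Phi_\sigma/q. \tag{11}
\]

For \(t_1-s\le t<t_1\), put \(h_t^\sigma=g_t^\sigma+Lv^\sigma\). By (6), \(L(u_{t-1}^\sigma-v^\sigma)=w_t^\sigma-h_t^\sigma\). Hence
\[
\begin{aligned}
\|u_t^\sigma-v^\sigma\|^2-\|u_{t-1}^\sigma-v^\sigma\|^2
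&=-2\operatorname{Re}\langle w_t^\sigma,w_t^\sigma-h_t^\sigma\rangle+\|L^*w_t^\sigma\|^2\\
&\le2\|w_t^\sigma\|\|h_t^\sigma\|-\|w_t^\sigma\|^2\\
&\le\min\big\{\|h_t^\sigma\|^2,\ 2\|w_t^\sigma\|\|h_t^\sigma\|\big\}.
\end{aligned}
\]
Sum over these \(s\) values of \(t\), and then over \(\sigma\). By (10) and Minkowski's inequality, \(\sum_{\sigma,t}\|h_t^\sigma\|^2\le Z_f^2\). The left side telescopes, so the Cauchy-Schwarz inequality yields
\[
\sum_\sigma\|u_{t_1-1}^\sigma-v^\sigma\|^2\le\min\{Z_f^2,\ 2\eta_fZ_f\}.
\]
Now write \(u_{t_1-1}^\sigma=(u_{t_1-1}^\sigma-v^\sigma)+v^\sigma\) in (9). The last bound, (11) and \(\|B_{j_1}^{1/2}\|\le1\) give (8). \(\square\)

**Lemma 3.2.** *For every random vector \(y_0\),*
\[
\sum_{t=dJ+1}^{\ell}\|L\,\mathbb Ey_{t-1}\|^2\le\beta^2\mathcal E, \tag{12}
\]
*where one may take*
\[
\beta=4^6q^{6(5/6)^d}. \tag{13}
\]
*If \(d\ge r+4\log_2(6\log_2q)\) for an integer \(r\ge1\), one may instead take*
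\[
\beta=1+2^8r^{-1/4}+2^{14}r/\sqrt{\ln q}. \tag{14}
\]

**Proof.** The left side of (12) is \(\Phi_0^2\). By scaling and (7), it suffices to show that \(1+\alpha_0\le\beta\) whenever \(\mathcal E\le1\).

Put \(\beta_f=1+\alpha_f\). By (7), \(1\le\beta_f\le q^6\) and \(Z_f\le2\beta_f\). Then (8) gives
\[
\beta_{f-1}\le1+2\sqrt{\beta_f}+\beta_f/q\le4\beta_f^{5/6}.
\]
Equivalently, \(\beta_{f-1}/4^6\le(\beta_f/4^6)^{5/6}\). Iterating from \(f=d\), we obtain
\[
\beta_f\le4^6q^{6(5/6)^{d-f}}.
\]
The case \(f=0\) is (13).

Now assume the condition on \(r\). Since \((5/6)^4<1/2\), we have \(\beta_f\le2^{13}\) for all \(f\le r\). By (7), some \(f\in[r]\) has \(\eta_f\le r^{-1/2}\). For this \(f\), the square root term in (8) gives
\[
\alpha_{f-1}\le2^8r^{-1/4}+2^{13}/q .
\]
For \(1\le f'<f\), the other term of the minimum gives
\[
\alpha_{f'-1}\le\alpha_{f'}+2^{13}\big(1/\sqrt{\ln q}+1/q\big).
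\]
Adding these inequalities and using \(1/q\le1/\sqrt{\ln q}\) proves (14). \(\square\)

Number the iterates within a block of Algorithm 1 from \(0\), the point at which the block starts. When \(k\) is a positive multiple of \(N\), let \(\bar x_k\) be the average of the iterates numbered \(dJ,\dots,\ell-1\) in all the blocks performed so far.

**Theorem 3.3.** *Let \(\beta\) be as in Lemma 3.2, and put*
\[
\Lambda^2=\frac{\beta^2(\ell+q)}{(\ell-dJ)(1-M/q)} .
\]
*For every Hilbert space, all linear firmly nonexpansive \(T_1,\dots,T_M\), every \(x_0\) and every positive multiple \(k\) of \(N\), Algorithm 1 satisfies*
\[
\langle D\bar x_k,\bar x_k\rangle\le\frac{\Lambda^2}k\|x_0-x_*\|^2. \tag{15}
\]
*If \(\mu>0\), it also satisfies*
\[
\|x_k-x_*\|^2\le\exp\Big(-\frac k{(\Lambda\kappa+N)^2}\Big)\|x_0-x_*\|^2. \tag{16}
\]
*For \(M\ge3\), the parameters can be chosen in either of the following ways, independently of the operators.*

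(i) *Given \(\varepsilon>0\), we can have \(\Lambda\le1+\varepsilon\) and \(N\le C_\varepsilon M^{C\ln\ln M}\).*

(ii) *Given \(0<\delta\le1/2\), we can have \(\Lambda\le CM^\delta\) and \(N\le C_\delta M^{C\ln(1/\delta)}\).*

**Proof.** After subtracting \(x_*\), we may assume that \(x_*=0\) and that all iterates lie in \(X_*^\perp\). Put \(B_i=D_{\pi(i)}\). Each update has the form \(x\mapsto x-B_ix\). Let \(S_k\) be the sum of the numbers \(\langle B_ix,x\rangle\) over the first \(k\) updates. Since \(2B_i-B_i^2\succeq B_i\),
\[
S_k\le\|x_0\|^2-\|x_k\|^2. \tag{17}
\]

Choose one of the \(k/(\ell+q)\) performed blocks uniformly at random, and let \(y_0\) be the point at which it starts. Its polynomial is uniformly distributed. By interpolation, the values of this polynomial at any \(2d+1\) distinct points are independent and uniform. So Lemma 3.2 applies, with \(\mathcal E=(\ell+q)S_k/k\).

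The vector \(\bar x_k\) is the average of \(\mathbb Ey_{t-1}\) over \(dJ<t\le\ell\). Lemma 2.2, convexity and (12) give
\[
\langle D\bar x_k,\bar x_k\rangle\le\frac{\|L\bar x_k\|^2}{1-M/q}\le\frac{\Lambda^2S_k}k. \tag{18}
\]
Together with (17), this proves (15).

Take \(k=N\). By the Cauchy-Schwarz inequality, the path from \(x_0\) to \(x_N\) has length at most \(\sqrt{NS_N}\). Hence \(\|x_0-\bar x_N\|\le\sqrt{NS_N}\). By (18), \(\|\bar x_N\|\le\Lambda\kappa\sqrt{S_N/N}\). Therefore
\[
\|x_0\|\le(\Lambda\kappa+N)\sqrt{S_N/N}.
\]
By (17), one pass multiplies the squared error by at most \(1-N/(\Lambda\kappa+N)^2\). This proves (16).

For (i), choose \(r\) with \(2^8r^{-1/4}\le\varepsilon/2\), and set \(d=r+\lceil4\log_2(6\log_2q)\rceil\). By (14), there is \(q_\varepsilon\ge4\) such that \(d\le q/2\) and \(\Lambda\le1+\varepsilon\) whenever \(q\ge q_\varepsilon M\). Take the least such power of two. If \(M\) is large in terms of \(\varepsilon\), then \(q\le M^2\) and \(d\le C\ln\ln M\), so (5) gives the bound on \(N\). The remaining values of \(M\) are covered by \(C_\varepsilon\).

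For (ii), take \(d=\lceil4\log_2(6/\delta)\rceil\), and let \(q\) be the least power of two with \(q\ge2\max\{M,d\}\). Then \(\Lambda^2\le8\beta^2\), and (13) gives \(\beta\le4^6(4Md)^\delta\le CM^\delta\). The bound on \(N\) again follows from (5). \(\square\)

**Remark 3.** For projections, the left side of (15) is \(\sum_ip_i\operatorname{dist}(\bar x_k,C_i)^2\). The standard bound for the average of the randomized iterates is (15) in expectation with \(\Lambda=1\). This part of the theorem has no additive term and does not require \(\mu>0\).

The bound (16) is close to (3) when \(\kappa\) is much larger than \(N\). We now remove this restriction when the dimension is bounded. We need a concentration estimate that is uniform as \(\mu\to0\).

**Lemma 3.4.** *Let \(q\ge2\) and \(0<\delta\le1/5\). Let \(T_1,\dots,T_q\) be linear and firmly nonexpansive on \(\mathbb C^n\), with \(\frac1q\sum_jD_j\succeq\mu I\) for some \(\mu>0\). Put \(h=\lceil C_0qn\delta^{-3}\ln(qn/\delta)\rceil\), where \(C_0\) is a large absolute constant. If \(i_1,\dots,i_h\) are independent and uniform, then \(W=T_{i_h}\cdots T_{i_1}\) satisfies*
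\[
\mathbb P\big(\|W\|^2\le e^{-(1-2\delta)\mu h}\big)\ge1-\delta .
\]

**Proof.** Put \(s=\mu h\). By (3), \(\mathbb E\|W\|_F^2\le ne^{-s}\). If \(\delta s\ge\ln(n/\delta)\), Markov's inequality finishes the proof. So assume \(s<\delta^{-1}\ln(n/\delta)\).

Write \(d_j(x)=\|D_j^{1/2}x\|\), and define a norm by \(|x|^2=\frac1q\sum_jd_j(x)^2\). For the trajectory \(x_t=T_{i_t}x_{t-1}\) with \(x_0=x\), define a seminorm by
\[
\nu(x)^2=\|x\|^2-\|Wx\|^2=\sum_{t=1}^hd_{i_t}(x_{t-1})^2 .
\]
Each \(d_j\) is 1-Lipschitz, and (4) gives \(\|x-T_jx\|\le d_j(x)\le\sqrt q\,|x|\). Nonexpansiveness then gives \(\|x_t-x\|\le t\sqrt q\,|x|\), so
\[
\nu(x)\le\sqrt{qh^3}\,|x|. \tag{19}
\]
Also \(d_{i_t}(x)\le d_{i_t}(x_{t-1})+\|x_{t-1}-x\|\le\sum_{r\le t}d_{i_r}(x_{r-1})\). So if every index occurs among \(i_1,\dots,i_h\), then
\[
|x|\le\sqrt h\,\nu(x). \tag{20}
\]

Fix \(x\), and put \(Y_t=d_{i_t}(x_{t-1})^2/|x_{t-1}|^2\), with \(Y_t=1\) if \(x_{t-1}=0\). Given the past, \(Y_t\) lies in \([0,q]\) and has mean one. For \(\lambda>0\), the conditional mean of \(e^{-\lambda Y_t}\) is therefore at most \(e^{-\lambda+\lambda^2q/2}\). Taking \(\lambda=\delta/q\), we get
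\[
\mathbb P\Big(\sum_tY_t<(1-\delta)h\Big)\le e^{-\delta^2h/(2q)}.
\]
Since \(\|x_t\|^2\le e^{-\mu Y_t}\|x_{t-1}\|^2\), outside this event we have
\[
\nu(x)^2\ge\theta\|x\|^2,\qquad \theta:=1-e^{-(1-\delta)s}\le\mu h. \tag{21}
\]

Put \(\rho=\delta e^{-s}/(4h^2\sqrt q)\). The unit sphere of \(|\cdot|\) has a \(\rho\)-net with at most \((3/\rho)^{2n}\) points. The probability that some index is missing, or that (21) fails on the net, is at most
\[
qe^{-h/q}+(3/\rho)^{2n}e^{-\delta^2h/(2q)}.
\]
By the bound on \(s\), this is at most \(\delta\) when \(C_0\) is large.

Suppose that neither failure occurs. Given \(|x|=1\), choose \(x'\) in the net with \(|x-x'|\le\rho\). Then \(\sqrt\theta\|x-x'\|\le\sqrt h\,\rho\), and (19)–(21) give
\[
\sqrt\theta\,\|x\|\le\nu(x')+\sqrt h\,\rho\le\nu(x)+2\rho\sqrt{qh^3}\le(1+\delta e^{-s}/2)\,\nu(x).
\]
Thus \(1-\|W\|^2\ge\theta(1-\delta e^{-s})\). It follows that
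\[
\|W\|^2\le e^{-(1-\delta)s}+\delta se^{-s}\le e^{-(1-\delta)s}(1+\delta s)\le e^{-(1-2\delta)s}.\qquad\square
\]

**Theorem 3.5.** *Let \(p\) be a criterion on \([M]\), let \(n\ge1\), and let \(0<\varepsilon<1\). There is a list \(j_1,\dots,j_N\), depending only on \(p,n,\varepsilon\), of length*
\[
N\le CM^2n^3\varepsilon^{-7}\ln^2(2Mn/\varepsilon),
\]
*with the following property. Extend the list periodically. For all linear firmly nonexpansive \(T_1,\dots,T_M\) with \(\dim X_*^\perp\le n\) and every \(x_0\), the iteration \(x_k=T_{j_k}x_{k-1}\) satisfies*
\[
\|x_k-x_*\|^2\le e^{-(1-\varepsilon)k/\kappa^2}\|x_0-x_*\|^2\qquad(k=N,2N,\dots).
\]

**Proof.** Put \(\delta=\varepsilon/5\) and \(q=\lceil M/\delta\rceil\). By Lemma 2.2, we may use the uniform criterion on \([q]\), with \(\mu\) replaced by \(\mu'=(1-\delta)\mu\). Restrict the operators to \(X_*^\perp\), complexify if necessary, and extend them by zero to \(\mathbb C^n\). Since \(\mu'\le1\), we then have \(\frac1q\sum_jD_j\succeq\mu'I\).

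Take \(h\) from Lemma 3.4, and let \(\Omega=[q]^h\). For arbitrary \(n\times n\) matrices \(T_1,\dots,T_q\) and \(\lambda\in\mathbb R\), consider the set
\[
F(T,\lambda)=\{\omega\in\Omega:\lambda I-W_\omega^*W_\omega\succeq0\},
\]
where \(W_\omega\) is the product along the word \(\omega\).

A Hermitian matrix is positive semidefinite exactly when the \(n\) elementary symmetric functions of its eigenvalues are nonnegative. For fixed \(\omega\), these are polynomials of degree at most \(2nh\) in the \(v=2qn^2+1\) real parameters. If the sets \(F(T,\lambda)\) shatter \(V\ge v\) words, Lemma 2.4(i) gives
\[
2^V\le(100n^2hV/v)^v .
\]
Their VC dimension is therefore at most \(Cv\ln(nh)\).

By Lemma 2.4(ii), there are \(K\le Cv\delta^{-2}\ln(nh)\) words that approximate the measure of every \(F(T,\lambda)\) within \(\delta\). Let the list be their concatenation, mapped by \(\pi\). Its length \(N=Kh\) obeys the stated bound.

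For any admissible operators, Lemma 3.4 shows that at least \((1-2\delta)K\) of these words satisfy \(\|W_\omega\|^2\le e^{-(1-2\delta)\mu'h}\). The remaining words satisfy \(\|W_\omega\|\le1\). So one pass multiplies the squared error by at most
\[
e^{-(1-2\delta)^2(1-\delta)\mu N}\le e^{-(1-\varepsilon)\mu N}.\qquad\square
\]

**Remark 4.** For problem (1), \(\dim X_*^\perp\le m\), whatever the number of unknowns. Also \(M=m\) for the Kaczmarz method and \(M\le m^2\) for DR. So for every fixed random criterion considered in [10], one list of polynomial length serves all consistent systems with \(m\) equations.

## 4. Lower bounds.

We now show that a universal list must be long, and that Theorem 3.5 needs its bound on the dimension. In this section \(T_i=P_i\) and \(p_i=1/m\).

**Theorem 4.1.** *Let \(m\ge2\), and let \(j_1,\dots,j_N\) be any list in \([m]\).*

(i) *Let \(0<c\le1\). If \(\|x_N-x_*\|^2\le e^{-cN/\kappa^2}\|x_0-x_*\|^2\) for every consistent system of \(m\) equations and every \(x_0\), then \(N\ge cm^2/700\).*

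(ii) *There are \(m\) subspaces of a Euclidean space with \(\kappa^2\le20\), and a point \(x_0\ne x_*\), such that*
\[
\|x_N-x_*\|^2\ge4^{-1-3N/m}\|x_0-x_*\|^2 .
\]

**Proof.** Put \(h=\lfloor m/2\rfloor\ge m/3\). Cut the list into \(r=\lceil N/h\rceil\) consecutive pieces of at most \(h\) entries. Let \(e_1,\dots,e_r\) be the standard basis of \(\mathbb R^r\), and define
\[
a_1=e_1,\qquad a_t=(2e_t-e_{t-1})/\sqrt5\quad(2\le t\le r).
\]
Then
\[
\tfrac15I\preceq\sum_ta_ta_t^*\preceq2I. \tag{22}
\]
The lower bound holds because the coordinate shift has norm at most one. The upper bound holds because the \(a_t\) of each parity are orthonormal.

Suppose that each \(C_i\) is defined by some of the equations \(\langle a_t,x\rangle=0\). Suppose also that equation \(t\) is omitted from \(C_i\) whenever \(i\) occurs in piece \(t\). Start at \(x_0=\sum_t2^{-t}e_t\), which satisfies every equation except the first.

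We claim that coordinates \(t,\dots,r\) are unchanged through the end of piece \(t\). By induction, they are unchanged at its start. During that piece, the equations numbered below \(t\) involve only coordinates below \(t\). Those numbered above \(t\) involve only the remaining coordinates, and they are already satisfied. This proves the claim, and hence
\[
\|x_N\|^2\ge4^{-r}\ge4^{-r}\|x_0\|^2. \tag{23}
\]

For (ii), give \(C_i\) every equation \(t\) for which \(i\) is absent from piece \(t\). Each equation is given to at least \(m/2\) indices. By the upper bound in (22), \(I-P_i\) dominates half the sum of its matrices \(a_ta_t^*\). Thus \(D\succeq I/20\) and \(x_*=0\). Now (23) proves (ii).

For (i), the case \(A=I\) shows that every index occurs in the list. So \(N\ge m\) and \(r\le4N/m\). If \(r>h\), then \(N>h^2\ge m^2/9\), and we are done.

Otherwise put \(g=\lfloor h/r\rfloor\ge h/(2r)\). Choose successively disjoint sets \(G_1,\dots,G_r\) of \(g\) indices, with \(G_t\) absent from piece \(t\). This is possible because at most \(h+(r-1)g\le m-g\) indices are excluded at each stage. Give equation \(t\) to the indices in \(G_t\). Add one coordinate, initially zero, and give all remaining indices the equation that sets it to zero.

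By (22), \(x_*=0\) and \(\mu\ge g/(5m)\ge1/(30r)\). The hypothesis and (23) now give
\[
cN\le30r^2\ln4\le700N^2/m^2.\qquad\square
\]

## 5. Conclusions and future works.

We have shown that the rate bound (3) for consistent linear systems does not require random choices. For hyperplanes, one cyclic order of polynomial length nearly attains it on every system. For subspaces of arbitrary dimension, an explicit order nearly attains it once the condition number is large compared with the length of the order, at twice the cost per step in the DR case. The worst-case loss of order \(m^2\) is therefore a property of the usual cyclic order, and a longer fixed order avoids it.

Several questions remain. For the Kaczmarz method and fixed \(\varepsilon\), the shortest list as in Theorem 3.5 has length between order \(m^2\) and order \(m^5\ln^2m\), and we have no explicit list with that guarantee. We do not know whether the exponent \(\ln\ln M\) in Theorem 3.3(i), or the doubling of DR steps there, is necessary. Our proofs use linearity, so the corresponding problem for general convex sets is also open.
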